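# e-Replay: The Exact Price of Conditional Validity in Online False Discovery Rate Control with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online false discovery rate (FDR) control is often needed for correlated data, e.g., sensor streams and trials with a shared control arm. The e-GAI framework (Zhang et al., 2025) allows dependence provided that each e-value is valid conditionally on the earlier decisions, and it takes such e-values as given. We ask whether they exist and what they can detect, and answer both questions for Gaussian observations with unknown means and known covariance.

We construct conditionally valid e-values for every covariance matrix by replaying the earlier decisions on shifted data. We also bound the probability of each rejection set under all conditionally valid e-values. As the level tends to zero, our construction attains this bound on the logarithmic scale for all means and all rejection sets at once, which yields the exact detection region. Under stationary nonnegative correlation, an isolated signal costs nothing, while a long run of signals costs a factor equal to the long-run variance.

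A closed-form version gives the phase diagram over long horizons. Let correlations decay as $k^{-\gamma}$, and let signals have frequency $T^{-\beta}$ and size $\sqrt{2r\log T}$. Then e-LORD can have full power if $1-\gamma<\beta<r$. If either inequality is reversed, its power vanishes for every choice of conditionally valid e-values.

## 1. Introduction

Many streams of tests are driven by correlated noise. Successive readings of a sensor share slow fluctuations, and the arms of a platform trial are compared with the same controls. Each hypothesis must nevertheless be decided on arrival.

Let $\mathbb H_1,\mathbb H_2,\dots$ be the null hypotheses and $\mathcal H_0(t)$ the true ones among the first $t$. Given an e-value $e_t$ and a testing level $\alpha_t$, the decision is $\delta_t=\mathbb 1\{e_t\ge 1/\alpha_t\}$. With $R_t=\sum_{j\le t}\delta_j$, the aim is

$$\mathrm{FDR}(t)=\mathbb E\left[\frac{\sum_{j\in\mathcal H_0(t)}\delta_j}{R_t\vee1}\right]\le\alpha .$$

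The e-values are *conditionally valid* if

$$\mathbb E[e_t\mid\mathcal F_{t-1}]\le1\ \text{ whenever }\mathbb H_t\text{ is true},\qquad \mathcal F_t=\sigma(\delta_1,\dots,\delta_t).\tag{1}$$

**Related works.** Validity given the past decisions goes back to Foster & Stine (2008). Conditions of this kind support SupLORD (Xu & Ramdas, 2022), e-GAI (Zhang et al., 2025) and its refinement SCORE (Kuang et al., 2026). In contrast, e-LOND (Xu & Ramdas, 2024) and its improvements (Xu et al., 2026) need only marginal validity. Zrnic et al. (2021) treat local dependence by restricting which decisions a level may use.

The likelihood ratio recipe of Zhang et al. (2025, Appendix B.7) assumes that the null law of each observation given the past is known. Under correlated Gaussian noise, that law involves the earlier means, which are the unknowns being tested.

Three existing ideas bear on this difficulty. Selective inference conditions on earlier choices, possibly randomized or sequential (Fithian et al., 2014; 2015; Tian & Taylor, 2018), and a selective e-process for independent subgroups appears in arXiv:2612.47301. Algorithmic stability limits what randomized choices reveal (Zrnic & Jordan, 2023). Whitening adds noise until the observations are independent, and Li & Fithian (2021) used it to bound the power of all fixed-X knockoff methods. Their work is the closest in spirit to ours, but (1) is weaker than independence, so their bounds do not apply to it.

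This leaves a basic question, which to our knowledge has not been studied: *which signals can conditionally valid e-values detect?*

**Our contributions.**

- We propose e-Replay, which satisfies (1) for every covariance matrix. We also give a closed-form version, e-Discount, which needs only bounds on the correlations.
- We prove a finite-sample power bound for all conditionally valid e-values and show that e-Replay attains it on the logarithmic scale. The resulting detection region is exact and depends on the order of the tests.
- We find the phase diagram under long-range dependence. It contains a region where e-LOND has full power and e-LORD has none, whatever conditionally valid e-values it receives.

Table 1 compares the constructions.

**Table 1.** Critical value of $r$ for detecting signals of size $\sqrt{2r\log(1/\alpha)}$ as $\alpha\to0$. Tests are one-sided, the horizon is large, and the noise is stationary with nonnegative correlations and long-run variance $\kappa$. The starred entries use different tunings.

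| Construction | Satisfies (1) | Knowledge of correlations | Isolated signal | Long run |
|---|---|---|---|---|
| Marginal e-values | no | none | $1$ | $1$ |
| Whitening to equal variances | yes | exact | $\kappa$ | $\kappa$ |
| **e-Discount** | yes | upper bounds | $1^*$ | $\kappa^*$ |
| **e-Replay** (optimal) | yes | exact | $1$ | $\kappa$ |

## 2. Preliminaries

### 2.1. Gaussian Streams & Valid Schemes

We observe $X=(X_1,\dots,X_T)\sim\mathcal N(\mu,\Sigma)$ one coordinate at a time. The mean $\mu$ is unknown, and $\Sigma=(\rho_{st})$ is a known positive definite correlation matrix. Write $[t]=\{1,\dots,t\}$ and

$$\langle x,y\rangle=x^\top\Sigma^{-1}y,\qquad \|x\|^2=\langle x,x\rangle,\qquad \Lambda_a(x)=\exp\left(a^\top x-\tfrac12a^\top\Sigma a\right).$$

Let $\mathbf 1_S$ be the indicator vector of a set $S$, with $\mathbf 1_t=\mathbf 1_{\{t\}}$ and $\mathbf 1=\mathbf 1_{[T]}$.

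The null $\mathbb H_t$ states that $\mu$ lies in $\Theta_t=\{\mu:a^\top\mu\le0\text{ for all }a\in C_t\}$. Here $C_t$ is the convex cone generated by finitely many vectors supported on $[t]$. The main examples are:

- **(M1)** One-sided tests of $\mu_t\le0$, with generator $\mathbf 1_t$.
- **(M2)** Two-sided tests of $\mu_t=0$, with generators $\pm\mathbf 1_t$.
- **(M3)** Tests of $\mu_t=0$ when all means are known to be nonnegative, with generators $\pm\mathbf 1_t,-\mathbf 1_1,\dots,-\mathbf 1_{t-1}$.

Let $D_t=\{j\le t:\delta_j=1\}$. A *scheme* consists of levels $\alpha_t=\alpha_t(D_{t-1})\in(0,1)$ and e-values $e_t$ computed from $X_1,\dots,X_t$ and independent auxiliary randomness. It is *valid* if (1) holds for every $t$ and every $\mu\in\Theta_t$. Markov's inequality then gives

$$\mathbb P_\mu(D_t=D\cup\{t\})\le\alpha_t(D)\,\mathbb P_\mu(D_{t-1}=D)\qquad\text{for }\mu\in\Theta_t,\ D\subseteq[t-1].\tag{2}$$

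It matters that (1) conditions on decisions only. Conditioning on the past observations can leave nothing to test with.

**Proposition 2.1.** *Let $\phi$ be the vector of regression coefficients of $X_t$ on $X_1,\dots,X_{t-1}$. Suppose that $\phi\ne0$ in (M1) or (M2), or that $\phi$ has a negative entry in (M3). If $\mathbb E_\mu[e_t\mid X_1,\dots,X_{t-1}]\le1$ under every null mean, then the same holds under every alternative mean.*

All proofs are in Appendix A.

### 2.2. Recap: e-GAI

Zhang et al. (2025, Proposition 3.2) show that (1) and $\sum_{j\le t}\alpha_j/(R_{j-1}+1)\le\alpha$ imply $\mathrm{FDR}(t)\le\alpha$. Their e-LORD algorithm uses

$$\alpha_t=\alpha(R_{t-1}+1)\,\omega_t\prod_{j<t}(1-\omega_j)\tag{3}$$

with predictable $\omega_t\in(0,1)$. Their risk aversion investing (RAI) rule lowers $\omega_t$ after each rejection, and its recommended settings keep $\omega_t\le2\omega_1$. With deterministic $\omega_t$, (3) is e-LOND.

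## 3. e-Replay: Optimal Conditionally Valid e-values

We first give a general construction (Section 3.1), then prove its optimality (Section 3.2), and finally derive a closed form (Section 3.3).

### 3.1. Conditional Validity by Replaying Decisions

Our schemes use the stochastic rounding of Xu & Ramdas (2023). Let $E_t=E_t(D_{t-1},X)\ge0$ depend on $X$ only through $X_1,\dots,X_t$. Draw an independent uniform variable $U_t$ and set

$$e_t=\alpha_t^{-1}\mathbb 1\{U_t\le\alpha_tE_t\}.\tag{4}$$

For any scheme, let $w_t(D\mid x)=\mathbb P(D_t=D\mid X=x)$. This function does not involve $\mu$ and depends only on $x_1,\dots,x_t$.

**Theorem 3.1.** *Suppose that for each $t$ and $D\subseteq[t-1]$ there is a probability measure $\nu$ on $C_t$ such that, for all $x$,*

$$E_t(D,x)\,w_{t-1}(D\mid x)\le N_t(D,x):=\int\Lambda_a(x)\,w_{t-1}(D\mid x-\Sigma a)\,\nu(da).\tag{5}$$

*Then the scheme (4) is valid.*

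A bet $\Lambda_a$ against the current null is also a bet that the noise, including its past, has moved by $\Sigma a$. Condition (5) undoes that move and asks how likely the same decisions would have been.

For e-Replay, $\nu$ is the law of $\sum_i\xi_ig_i$, where the $g_i$ generate $C_t$ and the $\xi_i$ are independent standard exponential variables.

> **Algorithm 1: e-Replay**
>
> **Input:** $\Sigma$, a rule for the levels, and $\varepsilon\in(0,1)$. Set $w_0(\emptyset\mid\cdot)=1$.
>
> For $t=1,\dots,T$, with $D=D_{t-1}$:
>
> 1. Define $E_t(D,x)=\min\{N_t(D,x)/w_{t-1}(D\mid x),\ (1-\varepsilon)/\alpha_t\}$.
> 2. Form $e_t$ by (4) and make the decision $\delta_t$.
> 3. Obtain $w_t(D_t\mid x)$ by multiplying $w_{t-1}(D\mid x)$ by $\alpha_tE_t(D,x)$ if $\delta_t=1$, and by $1-\alpha_tE_t(D,x)$ otherwise.
>
> **Output:** $\delta_1,\dots,\delta_T$.

All the $w_t$ are positive, so the algorithm is well defined. It is valid by Theorem 3.1. Hence e-LORD with these e-values controls the FDR for every $\Sigma$ and every predictable allocation.

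### 3.2. The Exact Detection Region

Fix weights $\ell_1,\dots,\ell_T\ge0$. Set $c_\emptyset=0$, and for $D\subseteq[t-1]$ define recursively

$$\begin{aligned}I_t(D,x)&=\sup_{a\in C_t}\left\{a^\top x-\tfrac12a^\top\Sigma a-c_D(x-\Sigma a)\right\},\\ c_{D\cup\{t\}}(x)&=\max\left\{c_D(x),\ \ell_t-I_t(D,x)\right\}.\end{aligned}\tag{6}$$

Finally, put

$$J_D(\mu)=\inf_x\left\{\tfrac12\|x-\mu\|^2+c_D(x)\right\}.$$

Without the term $c_D$, the quantity $I_t$ would be the usual log generalized likelihood ratio. That term charges a bet for weakening the support of the earlier rejections.

**Theorem 3.2.** *For every valid scheme, every $D\subseteq[T]$ and every $\mu$,*

$$\mathbb P_\mu(D_T=D)\le\exp\{-J_D(\mu)\},$$

*where the weights are $\ell_t=-\log\alpha_t(D\cap[t-1])$.*

We next show that e-Replay attains this bound. Fix $T$ and $\Sigma$, and let $n=\log(1/\alpha)\to\infty$. Consider levels with

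$$-n^{-1}\log\alpha_t(D)\to1\qquad\text{for all }t\text{ and }D,\tag{7}$$

as is the case for (3) under RAI. For the rest of this subsection all weights in (6) equal one. For a vector $m$ whose set of non-nulls $S=\{t:m\notin\Theta_t\}$ is nonempty, define

$$\Gamma(m)=\min_{t\in S}I_t(S\cap[t-1],m).$$

**Theorem 3.3.** *Assume (7), let $\mu=\sqrt n\,m$, and run e-Replay with $\varepsilon=1/n$.*

*(a) For every $m$ and $D$, e-Replay satisfies $n^{-1}\log\mathbb P_\mu(D_T=D)\to-J_D(m)$. For any valid scheme, the limit superior is at most $-J_D(m)$.*

*(b) If $\Gamma(m)>1$, then e-Replay satisfies $\mathbb P_\mu(D_T=S)\to1$.*

*(c) If $\Gamma(m)<1$, then every valid scheme satisfies $\mathbb P_\mu(S\subseteq D_T)\to0$.*

The competing schemes may be designed with knowledge of $m$, which e-Replay does not use.

If $\Gamma(m)\ge1$, then $\Gamma(sm)\ge s^2$ for all $s>1$ (Lemma A.1). So along the ray $m=\sqrt{2r}\,\mathbf 1_S$ there is a single critical value $r^*(S)$: part (b) applies above it and part (c) below it. Marginal e-values detect every $S$ once $r>1$. Thus $r^*(S)$ is the price of conditional validity, measured in squared signal size.

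**Corollary 3.4.** *In (M1) and (M2), $r^*(\{t\})=1$. In each of (M1)–(M3):*

*(a) For every $\Sigma$ and every nonempty $S$,*

$$\frac{|S|}{\|\mathbf 1_S\|^2}\le r^*(S)\le\max_{\emptyset\ne B\subseteq S}\frac{\mathbf 1_B^\top\Sigma\mathbf 1_B}{|B|}.$$

*(b) Let $\rho_{st}=\rho_{|s-t|}\ge0$ and $\kappa=1+2\sum_{k\ge1}\rho_k<\infty$. Suppose the eigenvalues of $\Sigma$ are bounded away from zero uniformly in $T$. Then $r^*(S)\le\kappa$ for all $T$ and $S$, and $r^*([T])\to\kappa$ as $T\to\infty$.*

### 3.3. e-Discount

The nested integrals in Algorithm 1 make it impractical for long streams. Bounding the ratio of the two $w_{t-1}$ terms in (5) gives a closed form, which we call e-Discount.

**Proposition 3.5.** *Let $\lambda_t\ge0$ be $\mathcal F_{t-1}$-measurable. The scheme (4) is valid in each of the following cases.*

*(a) In (M1) or (M3), with $0\le\rho_{jt}\le\bar\rho_{jt}$ and*

$$E_t=\exp\left\{\lambda_t(X_t-\Delta_t)-\tfrac12\lambda_t^2\right\},\qquad\Delta_t=\sum_{j<t}\bar\rho_{jt}\lambda_j\delta_j.\tag{8}$$

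*(b) In (M2), with $|\rho_{jt}|\le\bar\rho_{jt}$ and $E_t=G_t/(1+\alpha_tG_t)$, where*

$$G_t=\cosh(\lambda_tX_t)\exp\Big\{-\tfrac12\lambda_t^2-\lambda_t\sum_{j<t}\bar\rho_{jt}\lambda_j\Big\}.$$

Two tunings of (8) match the two ends of Corollary 3.4.

- With $\lambda_t=\sqrt{2\log(1/\alpha_t)}$, rejection is certain once $X_t\ge\lambda_t+\Delta_t$. An isolated signal therefore costs nothing to first order.
- In the stationary case with $\bar\rho=\rho$, suppose $\alpha_t\ge\exp(-\ell)$ and take $\lambda_t\equiv\sqrt{2\ell/\kappa}$. Then $\Delta_t\le\lambda_t(\kappa-1)/2$, so rejection is certain once $X_t\ge\sqrt{2\kappa\ell}$, at every horizon.

**Remark 3.6.** RAI becomes more cautious after a rejection as a matter of strategy. In (8), such caution is what makes the e-value valid. Each rejection raises the later thresholds by an amount that fades with the correlation.

## 4. Further Discussions on Conditional Validity

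### 4.1. Long-Term Performance

We now fix $\alpha$ and let the horizon grow. Consider rules that obey the budget

$$\sum_{t\le T}\alpha_t\le b\,(R_T+1)\qquad\text{for a fixed }b\in(0,1).\tag{9}$$

This holds with $b=\alpha$ for LORD++ (Ramdas et al., 2017) and for e-LORD under any allocation. The levels of e-SAFFRON, SCORE-LORD and SCORE-SAFFRON are at most $\alpha\omega_t(R_{t-1}+1)$. They therefore satisfy (9) with $b=2\alpha$ under RAI with $\omega_1=1/T$ and $\alpha<1/2$.

These last rules use more than the past decisions. Theorems 4.1 and 4.2(a) allow this: $\alpha_t$ may be any function of the past observations and the auxiliary randomness. It suffices that (1) holds for some filtration in which the decisions are adapted and the levels predictable.

**Theorem 4.1.** *For every valid scheme satisfying (9), every $\mu$, and every $\mu'\in\bigcap_t\Theta_t$,*

$$\mathbb E_\mu R_T\le\frac{\frac12\|\mu-\mu'\|^2+1}{\log(1/b)-1+b}.$$

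**Shared controls.** In (M1), let all correlations equal $\rho>0$ and let all means be at most $A$. Take $\mu'=\mu-A\mathbf 1$. Since $\|\mathbf 1\|^2=T/(1+(T-1)\rho)\le1/\rho$,

$$\mathbb E_\mu R_T\le\frac{A^2/(2\rho)+1}{\log(1/b)-1+b}\qquad\text{for every }T.\tag{10}$$

The expected number of discoveries stays bounded however many signals arrive. No allocation of wealth can prevent this form of $\alpha$-death.

**Long-range dependence.** In (M1), let the noise be stationary with

$$k_1(1+j)^{-\gamma}\le\rho_j\le k_2(1+j)^{-\gamma},\qquad k_1,k_2>0,\quad 0<\gamma<1.$$

Let $\mu_t=\theta_t\sqrt{2r\log T}$, where the $\theta_t$ are i.i.d. Bernoulli with mean $\pi_1=T^{-\beta}$, $0<\beta<1$. They are independent of the noise and the auxiliary randomness. Define the power as $\mathbb E[\sum_t\theta_t\delta_t]/(T\pi_1)$.

**Theorem 4.2.** *Let $T\to\infty$.*

*(a) If $\beta<1-\gamma$ or $r<\beta$, the power of every valid scheme satisfying (9) tends to $0$.*

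*(b) If $1-\gamma<\beta<r$, then e-LORD with $\omega_t\equiv1/T$ has power tending to $1$ when it uses (8) with $\bar\rho=\rho$ and $\lambda_t=\sqrt{2\log(1/\alpha_t)}$.*

*(c) If $\beta<r$, then e-LOND with $\omega_t\equiv1/T$ has power tending to $1$ when it uses the marginal e-values $\int_0^\infty\exp(\lambda X_t-\lambda^2/2-\lambda)\,d\lambda$.*

The boundary $r=\beta$ is known for independent data (Chen & Arias-Castro, 2021). The boundary $\beta=1-\gamma$ is due to conditional validity alone. Making the signals more frequent can take the attainable power from one to zero, and no fixed increase of $r$ restores it.

**Remark 4.3.** Whitening fails throughout this model. It replaces $\Sigma$ by a diagonal matrix $V\succeq\Sigma$. For $B=\{t:V_{tt}\le M\}$ we have $M|B|\ge\mathbf 1_B^\top\Sigma\mathbf 1_B\ge k_1T^{-\gamma}|B|^2$. Hence all but $o(T)$ of the new variances exceed $T^{(1-\gamma)/2}$, which swamps signals of order $\sqrt{\log T}$.

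### 4.2. Extension to p-values

Under (5), the proof of Theorem 3.1 shows that $\mathbb E_\mu[E_t\mid\mathcal F_{t-1}]\le1$ under the null. So $p_t=\min\{1,U_t/E_t\}$ is super-uniform given $\mathcal F_{t-1}$ and yields the same decisions as (4). It can be used in any p-value procedure whose levels depend only on past decisions.

Conversely, a conditionally super-uniform $p_t$ gives the valid e-value $\mathbb 1\{p_t\le\alpha_t\}/\alpha_t$. All our upper bounds on power therefore hold for p-values too.

## 5. Numerical Examples

The numbers below are evaluations of the formulas above. We ran no simulations.

**Order matters.** Take (M1) with $T=2$, correlation $1/2$, and $m=\sqrt2\,(y_1,y_2)$ with $y_1,y_2>0$. Then $I_1=y_1^2$ and

$$I_2=\sup_{\lambda\ge0}\left\{2\lambda y_2-\lambda^2-\big(1-(y_1-\lambda/2)_+^2\big)_+\right\}.$$

For $y=(1.05,1.35)$ the supremum is at $\lambda=1.1$, and $\Gamma=1.01$. For $y=(1.35,1.05)$ it is at $\lambda=0.7$, and $\Gamma=0.98$. So e-Replay finds both signals if the weaker comes first, and no valid scheme finds both if the stronger comes first. In particular, the Kullback–Leibler distances to the intersection nulls, which ignore order, do not determine the region.

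**The simulation model of e-GAI.** Zhang et al. (2025, Section 5.1) use $\rho_k=2^{-k}$ for $k\le30$ and zero beyond. Here $\kappa=3-2^{-29}$, and the eigenvalues are at least $1/3-2^{-29}$. At small levels, detecting a long run in full therefore needs about three times the squared signal size that e-LOND needs. With $\bar\rho_k=2^{-k}$, e-Discount requires only the update $\Delta_{t+1}=(\Delta_t+\lambda_t\delta_t)/2$.

**A shared control arm.** Take $T=500$, $\rho=1/2$, $\alpha=0.05$ and all means equal to $3$. By (10), e-LORD with any conditionally valid e-values makes fewer than $5$ discoveries on average. Bonferroni's method makes about $500\,\Phi(3-3.719)\approx118$, where $\Phi$ is the standard normal distribution function.

## 6. Summary

For correlated Gaussian data, conditional validity can always be achieved with nontrivial power, and we have determined its price. The recursion (6) bounds every valid scheme, and e-Replay attains that bound at small levels. Under nonnegative stationary correlation, the worst-case price is the long-run variance. Under long memory, frequent signals become undetectable.

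Two limitations remain. First, Theorem 3.3 holds the horizon fixed, and we do not have an efficient scheme that attains its whole region. Second, the analysis assumes Gaussian noise with known, or at least bounded, correlations.

## A. Proofs

### A.1. Proof of Proposition 2.1

Given $(X_1,\dots,X_{t-1})=x$, the variable $X_t$ is normal with fixed variance and mean $\phi^\top x+\eta(\mu)$, where $\eta(\mu)=\mu_t-\sum_{j<t}\phi_j\mu_j$. Choose $j$ with $\phi_j\ne0$, and with $\phi_j<0$ in (M3). For an alternative $\mu$, put

$$\mu'=\mu-\mu_t\mathbf 1_t-(\mu_t/\phi_j)\mathbf 1_j.$$

Then $\mu'\in\Theta_t$ and $\eta(\mu')=\eta(\mu)$. So the conditional mean of $e_t$ is the same function of $x$ under $\mu$ and $\mu'$. It is at most one for Lebesgue-almost every $x$, because $\mu'$ is a null mean. ∎

### A.2. Proof of Theorem 3.1

Multiplying the density of $\mathcal N(\mu,\Sigma)$ by $\Lambda_a$ gives $\exp(a^\top\mu)$ times the density of $\mathcal N(\mu+\Sigma a,\Sigma)$. Hence, for $g\ge0$,

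$$\mathbb E_\mu[\Lambda_a(X)g(X-\Sigma a)]=\exp(a^\top\mu)\,\mathbb E_\mu g(X).$$

Averaging $e_t$ over $U_t$ gives at most $E_t$. By (5) and Tonelli's theorem,

$$\mathbb E_\mu[e_t\mathbb 1\{D_{t-1}=D\}]\le\mathbb E_\mu[E_t(D,X)\,w_{t-1}(D\mid X)]\le\mathbb P_\mu(D_{t-1}=D)\int\exp(a^\top\mu)\,\nu(da).$$

For $\mu\in\Theta_t$ the integral is at most one. ∎

### A.3. Proof of Theorem 3.2

Write $D^t=D\cap[t]$. The laws $\mathbb P_\mu$ are mutually absolutely continuous, so we may assume $\mathbb P_\mu(D_T=D)>0$ for all $\mu$. Define

$$K_t(\mu)=\log\mathbb P_\mu(D_t=D^t)+\tfrac12\|\mu\|^2=\log\mathbb E_0\big[\exp\langle\mu,X\rangle\,w_t(D^t\mid X)\big].$$

This function is finite, and it is convex by Hölder's inequality. Let $K_t^*(x)=\sup_\mu\{\langle\mu,x\rangle-K_t(\mu)\}$. We show by induction that

$$K_t^*(x)\ge\tfrac12\|x\|^2+c_{D^t}(x)\qquad\text{for all }x.\tag{11}$$

Equality holds at $t=0$. For $t\ge1$ we have $K_t\le K_{t-1}$, and so $K_t^*\ge K_{t-1}^*$. This settles the case $t\notin D$. For $t\in D$ it handles the first term of the maximum in (6).

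For the second term, (2) gives $K_t\le K_{t-1}-\ell_t$ on $\Theta_t$. Therefore

$$K_t^*(x)\ge\ell_t+v,\qquad v=\sup_{\mu\in\Theta_t}\{\langle\mu,x\rangle-K_{t-1}(\mu)\}.$$

If $v=\infty$ we are done. Otherwise $v$ is the finite supremum of a finite concave function under finitely many linear constraints, which are feasible at $\mu=0$. Such a problem has Lagrange multipliers (Rockafellar, 1970, Theorem 28.2). That is, for some $a\in C_t$,

$$v=\sup_{\mu\in\mathbb R^T}\{\langle\mu,x\rangle-a^\top\mu-K_{t-1}(\mu)\}=K_{t-1}^*(x-\Sigma a).$$

Since $\frac12\|x-\Sigma a\|^2=\frac12\|x\|^2-a^\top x+\frac12a^\top\Sigma a$, the induction hypothesis gives $v\ge\frac12\|x\|^2-I_t(D^{t-1},x)$. This proves (11).

A finite convex function equals its biconjugate. Hence

$$K_T(\mu)\le\sup_x\left\{\langle\mu,x\rangle-\tfrac12\|x\|^2-c_D(x)\right\}=\tfrac12\|\mu\|^2-J_D(\mu).\qquad∎$$

### A.4. Proof of Theorem 3.3

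We first record the elementary properties of (6).

**Lemma A.1.**

*(i) The function $F_D=c_D+\frac12\|\cdot\|^2$ is finite and convex, and $F_D\ge\sum_{t\in D}\ell_t$. In particular, $c_D$ is continuous.*

*(ii) Multiplying the argument by $s>0$ and all weights by $s^2$ multiplies $c_D$, $I_t$ and $J_D$ by $s^2$.*

*(iii) Raising one weight by $h\ge0$ raises $c_D$ and $J_D$ by amounts in $[0,h]$, and does not raise $I_t$.*

*(iv) With unit weights, $c_S(m)=(1-\Gamma(m))_+$, and $\Gamma(sm)\ge s^2\Gamma(m)$ for $s>1$.*

*Proof.* The recursion (6) is equivalent to

$$F_{D\cup\{t\}}(x)=\max\Big\{F_D(x),\ \ell_t+\inf_{a\in C_t}F_D(x-\Sigma a)\Big\}.$$

Parts (i)–(iii) follow by induction, because $C_t$ is a convex cone and partial minimization preserves convexity. The identity in (iv) comes from unrolling (6). By (ii), $I_t(D,sm)$ with unit weights equals $s^2I_t(D,m)$ with weights $s^{-2}$. Part (iii) then gives the inequality in (iv). ∎

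**A lower bound for e-Replay.** We claim that for every $D\subseteq[t]$ and every convergent sequence $x_n\to x$,

$$\liminf n^{-1}\log w_t(D\mid\sqrt n\,x_n)\ge-c_D(x).\tag{12}$$

This is trivial for $t=0$. Assume it at time $t-1$, and let $D\subseteq[t-1]$. Fix $a=\sum_i\xi_ig_i\in C_t$ with $\xi_i\ge0$.

The box $\prod_i[\sqrt n\,\xi_i,\sqrt n\,\xi_i+1]$ has probability $\exp(-O(\sqrt n))$ under independent standard exponentials. Choose a point of the box at which the integrand of $N_t(D,\sqrt n\,x_n)$ is at most its conditional mean over the box. This point corresponds to a vector $\sqrt n\,a_n$ with $a_n\to a$, and

$$N_t(D,\sqrt n\,x_n)\ge\exp\left\{n\left(a_n^\top x_n-\tfrac12a_n^\top\Sigma a_n\right)-O(\sqrt n)\right\}w_{t-1}\big(D\mid\sqrt n(x_n-\Sigma a_n)\big).$$

Applying the induction hypothesis and then taking the supremum over $a$ gives

$$\liminf n^{-1}\log N_t(D,\sqrt n\,x_n)\ge I_t(D,x).\tag{13}$$

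By Algorithm 1,

$$w_t(D\mid y)\ge\varepsilon\,w_{t-1}(D\mid y),\qquad w_t(D\cup\{t\}\mid y)=\min\{(1-\varepsilon)w_{t-1}(D\mid y),\ \alpha_t(D)N_t(D,y)\}.$$

Together with (7), (13) and $\varepsilon=1/n$, these relations prove (12) at time $t$.

**(a)** Theorem 3.2, (7) and Lemma A.1(ii)–(iii) give the upper bound for every valid scheme.

For e-Replay, fix $x$. The unit ball around $\sqrt n\,x$ has $\mathbb P_\mu$-probability $\exp\{-\frac n2\|x-m\|^2+O(\sqrt n)\}$. Choose a point $\sqrt n\,x_n$ of the ball at which $w_T(D\mid\cdot)$ is at most its conditional mean over the ball. Then $x_n\to x$, and (12) gives

$$\liminf n^{-1}\log\mathbb P_\mu(D_T=D)\ge-\tfrac12\|x-m\|^2-c_D(x).$$

Take the supremum over $x$.

**(b)** Write $X=\sqrt n\,m+Z$, so that $X/\sqrt n\to m$ for each fixed $Z$. We bound the probability that the first wrong decision occurs at time $t$. On that event $D_{t-1}$ equals $D:=S\cap[t-1]$.

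If $t\notin S$, the probability is at most $\alpha_t(D)\to0$ by (2).

If $t\in S$, then (13) and $I_t(D,m)>1$ give $\alpha_t(D)N_t(D,X)\to\infty$. Since $w_{t-1}\le1$, we get $\alpha_t(D)E_t(D,X)=1-\varepsilon$ for all large $n$. The probability is at most $\mathbb E[1-\alpha_t(D)E_t(D,X)]$, which tends to zero by dominated convergence.

**(c)** By Lemma A.1, $c_S$ is continuous and $c_S(m)>0$. Since $c_S\ge0$, it follows that $J_S(m)>0$. Part (a) gives $\mathbb P_\mu(D_T=S)\to0$. By (2), the probability of any rejection outside $S$ is at most $\sum_t\max_D\alpha_t(D)\to0$. ∎

### A.5. Proof of Corollary 3.4

Let $m=\sqrt{2r}\,\mathbf 1_S$. For $S=\{t\}$ in (M1) or (M2), $\Gamma(m)=I_t(\emptyset,m)=r$, so $r^*=1$. In general, Lemma A.1(iv) shows that $r^*(S)$ is the infimum of those $r$ for which $c_S(m)=0$.

**(a)** Lemma A.1(i) gives $c_S(m)\ge|S|-r\|\mathbf 1_S\|^2$, which proves the lower bound.

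For the upper bound, use $a=\lambda\mathbf 1_t$ with $\lambda\ge0$ at every step of (6). The identity $\Lambda_a(x)\Lambda_{a'}(x-\Sigma a)=\Lambda_{a+a'}(x)$ and induction give

$$c_D(x)\le\max_{B\subseteq D}\left\{|B|-\log\Lambda_{\lambda\mathbf 1_B}(x)\right\}.$$

Let $M$ be the claimed upper bound and take $\lambda=\sqrt{2r}/M$. For $B\subseteq S$ we get $\log\Lambda_{\lambda\mathbf 1_B}(m)\ge|B|r/M$. Hence $c_S(m)=0$ when $r\ge M$.

**(b)** The entries of $\Sigma$ are nonnegative and its row sums are at most $\kappa$, so $M\le\kappa$.

Let $z=\mathbf 1-\Sigma\mathbf 1/\kappa$. Its entries lie in $[0,1]$, and $z_t\to0$ uniformly as the distance from $t$ to the ends of $[T]$ grows. So $z^\top z=o(T)$, and the eigenvalue bound gives $\|z\|=o(\sqrt T)$. Also $\|\Sigma\mathbf 1\|^2=\mathbf 1^\top\Sigma\mathbf 1\le\kappa T$. Therefore $\|\mathbf 1\|\le\sqrt{T/\kappa}+o(\sqrt T)$, and (a) gives $\liminf r^*([T])\ge\kappa$. ∎

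### A.6. Proof of Proposition 3.5

Once $D_{t-1}=D$ is fixed, all levels, bets and discounts up to time $t$ are constants. Therefore

$$w_{t-1}(D\mid x)=\prod_{j\in D}q_j(x_j)\prod_{j\in[t-1]\setminus D}(1-q_j(x_j)),$$

where $q_j=\min\{1,\alpha_jE_j\}$ is viewed as a function of $x_j$.

**(a)** For $h\ge0$ we have $q_j(y-h)\ge\exp(-\lambda_jh)q_j(y)$ and $1-q_j(y-h)\ge1-q_j(y)$. With $a=\lambda_t\mathbf 1_t$, subtracting $\Sigma a$ lowers $x_j$ by $h=\lambda_t\rho_{jt}\ge0$. So

$$w_{t-1}(D\mid x-\Sigma a)\ge\exp(-\lambda_t\Delta_t)\,w_{t-1}(D\mid x).$$

Thus (5) holds with $\nu$ the point mass at $a$.

**(b)** Here $q_j=\alpha_jG_j/(1+\alpha_jG_j)$. The derivatives of $\log q_j$ and $\log(1-q_j)$ are $(1-q_j)\lambda_j\tanh(\lambda_jy)$ and $-q_j\lambda_j\tanh(\lambda_jy)$. Both are at most $\lambda_j$ in absolute value. For $a=\pm\lambda_t\mathbf 1_t$ it follows that

$$w_{t-1}(D\mid x-\Sigma a)\ge\exp\Big(-\lambda_t\sum_{j<t}\bar\rho_{jt}\lambda_j\Big)w_{t-1}(D\mid x).$$

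Since $E_t\le G_t$, (5) holds with $\nu$ uniform on these two vectors. ∎

### A.7. Proof of Theorem 4.1

Put $u=1/b>1$. Under $\mu'$, the conditional mean of $u^{\delta_t}$ given the past is at most $1+(u-1)\alpha_t\le\exp\{(u-1)\alpha_t\}$. Hence

$$M=u^{R_T}\exp\Big\{-(u-1)\sum_{t\le T}\alpha_t\Big\}$$

satisfies $\mathbb E_{\mu'}M\le1$. By Jensen's inequality,

$$\mathbb E_\mu\log M\le\mathbb E_\mu\log\frac{d\mathbb P_\mu}{d\mathbb P_{\mu'}}+\log\mathbb E_{\mu'}M\le\tfrac12\|\mu-\mu'\|^2.$$

By (9), $\log M\ge R_T\log(1/b)-(1-b)(R_T+1)$. Rearranging gives the result, since $\log(1/b)>1-b$. ∎

### A.8. Proof of Theorem 4.2

Write $Z=X-\mu$, $L=\sqrt{2\log T}$ and $A=\sqrt r\,L$. For a valid scheme satisfying (9), the expected number of false rejections is at most $\mathbb E\sum_t\alpha_t\le b(\mathbb ER_T+1)$. The expected number of true rejections is at most $T\pi_1$. Hence

$$\mathbb ER_T=O(T\pi_1),\qquad\mathbb E\sum_t\alpha_t=O(T\pi_1).\tag{14}$$

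**(a), case $\beta<1-\gamma$.** All entries of $\Sigma\mathbf 1$ are of order $T^{1-\gamma}$. Let $v$ be the smallest. Given $\theta$, the vector $\mu'=\mu-(A/v)\Sigma\mathbf 1$ has no positive entry, and

$$\|\mu-\mu'\|^2=A^2\,\mathbf 1^\top\Sigma\mathbf 1/v^2=O(T^\gamma\log T).$$

Theorem 4.1 gives $\mathbb ER_T=O(T^\gamma\log T)=o(T\pi_1)$.

**(a), case $r<\beta$.** Let $s=\pi_1\log T$. Since $\theta_t$ is independent of $\alpha_t$, Markov's inequality and (14) give

$$\sum_t\mathbb P(\theta_t=1,\ \alpha_t>s)=O(T\pi_1/\log T).$$

Now fix $\theta$ with $\theta_t=1$, and let $\mu'=\mu-A\Sigma\mathbf 1_t$. Then $\mu'\in\Theta_t$ and $\|\mu-\mu'\|=A$. The event $\{\delta_t=1,\ \alpha_t\le s\}$ has probability at most $s$ under $\mu'$. By the Neyman–Pearson lemma, its probability under $\mu$ is at most $\Phi(A-\Phi^{-1}(1-s))$. This tends to zero because $\Phi^{-1}(1-s)\sim\sqrt\beta\,L$. The two bounds together show that the power vanishes.

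**(b)** Apart from (14), the argument uses only that signals have size at least $\sqrt r\,L$. We may therefore decrease $r$ and assume $\beta<r<1$.

The levels satisfy $\alpha_t\ge\alpha(R_{t-1}+1)/(3T)$, so $\lambda_t\le2L$ for large $T$. Call $t$ *crowded* if $\sum_{j<t}\rho_{t-j}\delta_j>1/L$. At uncrowded times $\Delta_t\le2$. For suitable constants $C_0$ and $C_1$ we obtain two facts.

- **(F1)** Let $y\in(0,1]$. If $t$ is uncrowded, $R_{t-1}+1\ge T^{1-y}$ and $X_t\ge\sqrt y\,L+C_0$, then $\delta_t=1$.
- **(F2)** At most $C_1LT^{1-\gamma}R_t$ times in $[t]$ are crowded. Indeed, $\sum_{s\le t}\sum_{j<s}\rho_{s-j}\delta_j\le R_t\sum_{k\le T}\rho_k$.

*Step 1: discoveries accumulate early.* Put $h=(r-\beta)/5$ and $y_i=1-ih$. Let $K$ be the first index with $y_K<r$. Fix $\epsilon\in(0,1)$ and set $t_i=i\lfloor\epsilon T/K\rfloor$. We show by induction that, for $i\le K$, the event

$$\mathcal A_i=\{R_{t_i}+1\ge T^{1-y_i}\}$$

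has probability tending to one. The event $\mathcal A_0$ is certain. For $i<K$, put $v=y_i-r+h>0$. Then

$$v+3h=y_{i+1}-\beta<1,\qquad\sqrt v+\sqrt r\ge\sqrt{y_i+h}.$$

Call $t$ *high* if $Z_t\ge\sqrt v\,L$. We first check that, with probability tending to one, $(t_i,t_{i+1}]$ contains at least $T^{1-v-2h}$ high times.

Split this interval into groups of $\lceil T^{v+h}\rceil$ consecutive times, discarding any remainder. Choose $\eta>0$ with $(1-\eta)(v+h)>v$, and then $k$ with $\rho_j\le\eta$ for all $j\ge k$. Keep every $k$-th time in a group. Slepian's inequality (Slepian, 1962) states that lowering the correlations of a standardized Gaussian vector makes its maximum stochastically larger. The maximum over a group therefore dominates

$$\sqrt\eta\,W_0+\sqrt{1-\eta}\max_{1\le j\le T^{v+h}/k}W_j=\Big(\sqrt{(1-\eta)(v+h)}+o_{\mathbb P}(1)\Big)L,$$

where the $W_j$ are independent standard normal variables. So each group contains a high time with probability $1-o(1)$, uniformly by stationarity. By Markov's inequality, at least half the groups do so with probability tending to one. The number of groups is of order $T^{1-v-h}$, which gives the required count.

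On $\mathcal A_i\setminus\mathcal A_{i+1}$, (F2) and $1-\gamma<\beta$ bound the number of crowded times up to $t_{i+1}$ by

$$C_1LT^{1+\beta-y_{i+1}}=C_1LT^{1-v-3h}.$$

So on this event, up to a set of vanishing probability, at least $N=\lfloor T^{1-v-2h}/2\rfloor$ times in $(t_i,t_{i+1}]$ are high and uncrowded. By (F1), every signal at such a time is rejected.

Whether $t$ is high and uncrowded depends only on the noise, the auxiliary randomness and $\theta_1,\dots,\theta_{t-1}$. The values of $\theta_t$ at the successive such times are therefore i.i.d. Bernoulli$(\pi_1)$, after padding with independent draws if the times run out. With probability tending to one, the first $N$ of them include at least $N\pi_1/2$ ones. This number is of order $T^{1-y_{i+1}+h}$, which is incompatible with the failure of $\mathcal A_{i+1}$. Thus $\mathbb P(\mathcal A_i\setminus\mathcal A_{i+1})\to0$.

*Step 2: later signals are found.* Let $t>t_K$. By (F1), a signal at $t$ is rejected if $\mathcal A_K$ holds, $t$ is uncrowded, and $Z_t\ge C_0-(\sqrt r-\sqrt{y_K})L$. These three events are jointly independent of $\theta_t$. The first and third have probability tending to one. By (F2) and (14), the expected number of crowded times is $O(LT^{2-\gamma-\beta})=o(T)$. The power is therefore at least $1-\epsilon-o(1)$, and $\epsilon$ was arbitrary.

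**(c)** The marginal e-value equals $\sqrt{2\pi}\,\Phi(X_t-1)\exp\{(X_t-1)^2/2\}$. It leads to rejection whenever $X_t\ge\sqrt{2\log(1/\alpha_t)}+1$. So (F1) holds at all times, crowded or not. The proof of (b) then applies with no time declared crowded, and it needs neither (14) nor $\beta>1-\gamma$. ∎
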